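\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Explore}{\textsc{Explore}}
\newcommand{\Search}{\textsc{Search}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{Provable Representation Transfer from\\ Imitation Learning to Reinforcement Learning}
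\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a representation learned by imitating several experts make reinforcement learning on a new task easier?
\citet{arora} observed in experiments that it can, and asked for a theoretical explanation.
We study entropy-regularized experts whose policies are softmax-linear in an unknown representation from a class $\Phi$.
Suppose the learner can restart the experts from states it has seen and read their log-probabilities.
We show that $O(\log|\Phi|)$ source tasks, with no rewards, then yield a frozen representation with which a new task is solved from rewards and resets alone.
The time and samples spent on the new task are polynomial and independent of $|\Phi|$.
The dynamics are arbitrary, and we assume no coverage, Bellman completeness or task diversity.
In contrast, every learner that is given ordinary demonstrations needs exponentially many samples in the horizon, even if all tasks share known deterministic dynamics.
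\end{abstract}

\section{Introduction}

Many agents are trained in two stages.
They first imitate experts on a collection of tasks, and then use reinforcement learning (RL) on a task for which no expert exists.
The hope is that the first stage produces features that make the second one tractable.
When is this hope justified?

\citet{arora} proved that a representation learned from several experts reduces the number of \emph{demonstrations} needed for a new task.
Their experiments showed that it also helps when the new task offers only \emph{rewards}, and they left the explanation as an open question.
This second kind of transfer involves exploration.
Imitation controls the error of a representation on the states that experts visit.
An RL agent must compare the expert's action with the alternatives, so it also relies on states that experts avoid.
Existing transfer guarantees bridge this gap by assuming low-rank dynamics, or a pretrained policy that already covers good behavior.

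We show that a shared policy representation is enough when the experts are entropy-regularized and the demonstrations are collected in the right way.
Our contributions are as follows.
\begin{itemize}
\item We give an imitation algorithm that restarts the source experts from states of its choosing and fits their log-probabilities.
From $T$ tasks it produces a frozen representation.
With this representation and a simulator with resets, a polynomial-time RL algorithm solves a new task except with probability about $\log|\Phi|/T$ (Theorem~\ref{thm:main}).
The guarantee tolerates approximation error and outlier tasks.
If source rewards are visible, sampled expert actions can replace the log-probabilities.
\item We prove that ordinary demonstrations do not suffice under the same assumptions.
There is a class with $\log|\Phi|=O(H)$, where $H$ is the horizon, for which every learner needs $2^{\Omega(H)}$ samples (Theorem~\ref{thm:offline}).
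The bound covers behavioral cloning followed by any RL method, and also RL from scratch.
The gain from our representation is therefore exponential.
\item We show that sampled actions with no rewards cannot give our guarantee (Theorem~\ref{thm:actions}), and that our number of source tasks is nearly optimal (Theorem~\ref{thm:tasks}).
\end{itemize}
To our knowledge, this is the first guarantee for transfer from imitation to RL that allows a general representation class and assumes neither structured dynamics nor coverage.

\paragraph{Organization:}
Section~\ref{sec:rel} covers earlier work and Section~\ref{sec:pre} fixes the model.
Section~\ref{sec:frame} gives the objective and the plan of the argument.
The algorithm and its guarantee are in Section~\ref{sec:upper}, and the lower bounds are in Section~\ref{sec:lower}.
Section~\ref{sec:con} lists open questions.
The appendices contain all proofs.

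\section{Related Work}\label{sec:rel}

The statistical benefit of a shared representation in supervised learning was studied by \citet{maurer}, and under task diversity conditions by \citet{du21} and \citet{trip}.
\citet{arora} brought this theory to imitation learning, and we adopt their task model and policy class.
For RL, \citet{agarwal} and \citet{bose} prove transfer guarantees in low-rank MDPs, where the representation describes the transitions.
Ours only has to describe one policy per task.
On the empirical side, \citet{parisotto} found that matching the action distributions of several experts can speed up later RL.
\citet{dong} report that on-policy distillation prepares language models for RL better than supervised fine-tuning does.

Even a known representation need not make RL tractable.
Exponential lower bounds hold when the optimal policy is linear with a margin \citep{du20a}, and when the optimal action values are linear \citep{weisz}.
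The closest result to ours is that of \citet{fmr}.
They showed that regularization removes this obstacle: an MDP whose KL-regularized optimal values are linear in \emph{known} features can be solved efficiently with resets.
We use their observation that the regularized value is only quadratically sensitive to errors in the logits.
Applying their result to all of $\Phi$ at once would cost a polynomial in $|\Phi|$.
\citet{huang} analyze practical policy optimization over fixed pretrained features, with bounds governed by the coverage of the base policy.
\citet{amortila} use a few expert queries on the target task itself, again with known features.

Interactive imitation goes back at least to \citet{dagger}, and \citet{aggrevate} also let the expert take over after an exploratory action.
For imitating a realizable expert, \citet{fbm} showed that interaction gives little or no worst-case gain over behavioral cloning.
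Separations are known for noisy experts \citep{sriraman} and when only the expert's value function is realizable \citep{viano}.
In our separation imitation is easy, and the difficulty lies in the transfer.

Our algorithm draws on several known tools.
Core sets of states for planning with resets appear in \citet{yin}, and recursive exploration in \citet{du20b} and \citet{mfr}.
Weighted voting is due to \citet{lw}.
Predictors that may abstain were studied by \citet{kwik}, and \citet{sayedi} used voting to trade abstentions against mistakes.
We control adaptivity by counting transcripts, as in \citet{dwork}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Markov decision processes (MDPs):}
There are $K\ge2$ actions and a countable state space divided into levels $\cS_1,\dots,\cS_H$.
A task $\mu$ specifies an initial distribution on $\cS_1$, transitions from each level to the next, and possibly random rewards in $[0,1]$.
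We add a root $s_0$ at level $0$, where every action gives reward zero and draws the initial state.
Fix a known temperature $\tau>0$ with $\tau\ln K\le1$.
The value of a policy $\pi$ is
\[
J_\mu(\pi)=\mathbb{E}^\pi\sum_{h=1}^H\big[r_h+\tau\Ent(\pi(s_h))\big],
\]
where $\Ent$ is Shannon entropy in nats.
Let $V^\pi(s)$ be the same sum started from $s$, and let $Q^\pi(s,a)=\mathbb{E}[r+V^\pi(s')\mid s,a]$.
These values lie in $[0,2H]$, and $Q^\pi(s_0,a)=J_\mu(\pi)$.
The optimal values and the optimal policy satisfy
\[
V^*(s)=\tau\ln\sum_a e^{Q^*(s,a)/\tau},\qquad \pi^*_\mu(s)=\softmax(Q^*(s,\cdot)/\tau).
\]
For $v\in\R^K$, let $\ctr(v)$ be $v$ with its mean subtracted from each coordinate.
The \emph{logits} of task $\mu$ are
\[
f_\mu(s)=\ctr(\ln\pi^*_\mu(s))=\ctr(Q^*(s,\cdot))/\tau .
\]

\paragraph{Multi-task imitation learning:}
Source tasks $\mu_1,\dots,\mu_T$ and a new task $\mu$ are drawn independently from an unknown distribution $\eta$.
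They may differ in initial distribution, transitions and rewards.
We use the maximum entropy model of an expert \citep{ziebart}.

\begin{assumption}\label{ass:expert}
The expert for task $\mu$ is the optimal policy $\pi^*_\mu$.
\end{assumption}

A \emph{rollout} resets a task to $s_0$ or to a state already seen in that task, takes a chosen first action, and continues to the end of the episode.
On a source task the expert performs the continuation.
The learner sees the visited states and their logits, up to an error $\xi$ in each coordinate, and sees no rewards.
On the new task the learner performs the continuation and sees states and rewards.
There is no expert for the new task.

\paragraph{Representation learning:}
Let $\Phi$ be a finite class of maps from states to $\R^d$ with $\|\phi(s)\|_2\le R$, where $R\ge1$.
The class $\Pi^\phi$ consists of the policies that play $\softmax(W_h\phi(s))$ at level $h$, for matrices with $\|W_h\|_F\le1$.
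For a set $X$ of states, define
\begin{equation}\label{eq:err}
\err_\mu(\phi;X)=\max_{h\in[H]}\ \min_{\|W\|_F\le1}\ \sup_{s\in X\cap\cS_h}\|W\phi(s)-f_\mu(s)\|_\infty ,
\end{equation}
where an empty supremum is zero.
The notation $\tO$ hides factors polylogarithmic in $d,H,K,R,1/\tau,1/\epsilon$ and $1/\delta$.
It never hides a dependence on $|\Phi|$.

\section{Bi-level Framework}\label{sec:frame}

Let $\cS^\mu$ be the set of states reachable in task $\mu$.
Our benchmark is the bi-level objective
\[
\min_{\phi\in\Phi}L_\xi(\phi),\qquad L_\xi(\phi)=\E_{\mu\sim\eta}\I\{\err_\mu(\phi;\cS^\mu)>\xi\}.
\]
The inner problem, in \eqref{eq:err}, fits linear heads to one expert.
The outer problem selects the shared representation.

The inner loss involves every reachable state, so it cannot be estimated from a few demonstrations.
We could test a candidate $\phi$ on the states to which it leads an RL algorithm.
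But those states depend on the candidate, and a failed test may rule out no other member of $\Phi$.
We therefore learn a \emph{committee} $\psi=(\phi_1,\dots,\phi_m)\in\Phi^m$, which is a representation of dimension $md$.
Its members vote on where to explore.

\begin{inftheorem}
If some representation has small loss and $T\gg\log|\Phi|$, imitation yields a committee of size $\tO(dH)$ with which most new tasks can be solved from rewards in polynomial time.
\end{inftheorem}

Roughly, a committee is \emph{misled} when it regards a state as familiar although many of its members cannot fit the logits there.
We establish three properties.
\begin{enumerate}
\item A committee that is not misled solves the task with few rollouts.
\item The exploration can be rehearsed with an expert and no rewards. The chance of being misled during RL is at most a constant times the chance in the rehearsal.
\item When a randomly drawn committee is misled in a rehearsal, the data refute a constant fraction of the distribution from which it was drawn.
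\end{enumerate}
In the realizable case, the third property limits the number of failed rehearsals to about $\log|\Phi|$.
The first two then give the theorem.

\section{Representation Learning for Reinforcement Learning}\label{sec:upper}

\paragraph{Choice of parameters:}
Fix $\epsilon,\delta\in(0,1)$. For $\xi\in(0,1]$ let
\[
D=\Big\lceil 8d\log_2\Big(1+\frac{12R^2}{\xi^2}\Big)\Big\rceil,\quad B=HD+1,\quad
\iota=\Big\lceil\log_2\frac{32BK}{\delta}\Big\rceil,\quad M=2B\iota,\quad \Delta=6\sqrt D\,\xi .
\]
From now on, $\xi$ is the largest of $1,\frac12,\frac14,\dots$ for which
\begin{equation}\label{eq:Delta}
\Delta\le\min\Big\{\frac1{4HM},\ \sqrt{\frac{\epsilon}{\tau H}}\Big\}.
\end{equation}
Thus $D=\tO(d)$, $M=\tO(dH)$ and $\xi^{-2}=\tO(d^3H^4+\tau dH/\epsilon)$. Also set
\[
\kappa=\min\Big\{\frac{\tau\xi}{16HK},\frac{\epsilon}{8H}\Big\},\qquad
n_0=\Big\lceil\frac{8H^2\iota}{\tau^2\xi^2}\Big\rceil,\qquad
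m=\Big\lceil32M\ln\Big(1+\frac H\kappa\Big)+32\ln\frac4\delta\Big\rceil .
\]

\paragraph{Exploring with a committee:}
Source tasks and the new task use the same procedure.
It keeps a list $C_h$ of states for each level, empty at the start of each task.
For a member $\phi$, let
\[
\Sigma^\phi_h=\xi^2I+\sum_{c\in C_h}\phi(c)\phi(c)^\top .
\]
We say that $\phi$ \emph{covers} $s\in\cS_h$ if $\phi(s)^\top(\Sigma_h^\phi)^{-1}\phi(s)\le1$.
A state is \emph{new} if at least $m/4$ members, counted with multiplicity, do not cover it.
Rollouts follow a policy called the \emph{driver}, specified below.
\begin{itemize}
\item $\Search(s)$. Draw $G$ with $\Pr[G=g]=\kappa(1-\kappa)^g$ for $g\ge0$.
Generate $G$ independent rollouts from $s$, each with a uniform first action and later actions from the driver.
Read the states after $s$ in order, one rollout at a time.
Return the first new state, or $\emptyset$ if there is none.
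\item $\Explore(s)$, for $s$ at level $h$.
Repeat $\Search(s)$ until it has returned $\emptyset$ on $\iota$ consecutive calls.
Whenever it returns a state $s'$, run $\Explore(s')$ before continuing.
After the loop, if $h\ge1$, append $s$ to $C_h$.
\end{itemize}

\paragraph{Learning $\psi$ from demonstrations:}
For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Draw the $m$ members of $\psi_t$ independently from $p_t(\phi)\propto\exp(-\sum_{i<t}\hat\ell_i(\phi))$.
\item Run $\Explore(s_0)$ on $\mu_t$ with committee $\psi_t$ and the expert as driver.
We call this a \emph{rehearsal}. Let $X_t$ be the set of all states in its rollouts.
\item Compute $\err_{\mu_t}(\phi;X_t)$ with the observed logits in place of $f_{\mu_t}$.
Set $\hat\ell_t(\phi)=1$ if the result exceeds $2\xi$, and $\hat\ell_t(\phi)=0$ otherwise.
\end{enumerate}
The learned representation $\hat\psi$ is chosen uniformly from $\psi_1,\dots,\psi_T$.

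\paragraph{Using $\hat\psi$ on a new task:}
Each listed state $c$ now carries a label $Y(c)\in\R^K$.
Every member fits linear heads by ridge regression:
\[
\hat f^\phi(s)=\sum_{c\in C_h}Y(c)\,\phi(c)^\top(\Sigma^\phi_h)^{-1}\phi(s),\qquad s\in\cS_h .
\]
The current policy $\hat\pi(s)$ is the softmax of the coordinatewise median of these $m$ predictions.
We run $\Explore(s_0)$ with $\hat\pi$ as driver, and call this the \emph{RL run}.

Just before a state $s$ is appended, we compute its label.
For each action $a$, we take $n_0$ fresh rollouts of $\hat\pi$ from $(s,a)$.
Their average regularized return $\hat Q(s,a)$ is an unbiased estimate of $Q^{\hat\pi}(s,a)$.
We set $Y(s)=\ctr(\hat Q(s,\cdot))/\tau$.
The output is the final policy $\hat\pi$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:expert}, for every $\Phi$, $\eta$ and $T$,
\[
\Pr\big[J_\mu(\pi^*_\mu)-J_\mu(\hat\pi)>\epsilon\big]\le36\Big(\min_{\phi\in\Phi}L_\xi(\phi)+\frac{\ln|\Phi|}{T}\Big)+\delta ,
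\]
where the probability is over the source tasks, the new task and all sampling.
The committee has $m=\tO(dH)$ members.
The expected number of rollouts on the new task, and on each source task, is at most
\[
N=\tO\Big(\frac{Kd^2H^4}{\tau\epsilon}+\frac{Kd^4H^7}{\tau^2}\Big).
\]
The expected number of arithmetic operations and evaluations of $\hat\psi$ on the new task is polynomial in $N$.
\end{theorem}

Centering the columns of a matrix does not increase its Frobenius norm.
Hence $\pi^*_\mu\in\Pi^{\phi}$ implies $\err_\mu(\phi;\cS^\mu)=0$.
Under the policy realizability condition of \citet[Assumption 6.2]{arora}, we obtain the following.

\begin{corollary}
Suppose also that some $\phi^*\in\Phi$ satisfies $\pi^*_\mu\in\Pi^{\phi^*}$ for all $\mu$ in the support of $\eta$.
If $T\ge36\ln|\Phi|/\delta$, then with probability at least $1-2\delta$ the policy $\hat\pi$ is $\epsilon$-optimal.
In that event its expected total reward is within $\epsilon+\tau H\ln K$ of that of the best policy.
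\end{corollary}

Log-probabilities are available when the experts are trained networks. In other cases they can often be estimated.

\begin{corollary}\label{cor:actions}
Suppose the experts reveal only sampled actions, and that either (a) source rewards are visible, or (b) all expert action probabilities are at least a known $p_{\min}$.
Then Theorem~\ref{thm:main} holds with $2\delta$ in place of $\delta$ and the same cost on the new task.
The expected cost per source task is polynomial in $N$ and $\log(T/\delta)$, and also in $1/p_{\min}$ in case (b).
\end{corollary}

\paragraph{Discussion:}
The complexity of $\Phi$ is paid for entirely by the source tasks.
The experts may be almost deterministic, since Theorem~\ref{thm:main} depends only logarithmically on the scale $R$ of the logits.
The optimal trajectories of the new task may have exponentially small probability under every source expert.
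An infinite class can be replaced by a $\xi/2$-cover in the metric $\sup_s\|\phi(s)-\phi'(s)\|_2$.
The bound then holds with the log covering number and $L_{\xi/2}$.
We make no claim of computational efficiency for the first stage, which has to sample from $p_t$.

\subsection{Proof sketch}

Fix a task and a committee.
Given the current lists, a state $s\in\cS_h$ is \emph{misleading} if it is not new and at least $m/4$ members have $\err_\mu(\phi;C_h\cup\{s\})>3\xi$.
It is \emph{safe} if it is neither new nor misleading.
A search raises an \emph{alarm} if the first unsafe state it reads is misleading.
A label is \emph{accurate} if $\|Y(s)-f_\mu(s)\|_\infty\le2\xi$.
Let $\mathcal A$ be the event that the RL run raises an alarm before it has computed any inaccurate label.
These notions are used only in the analysis.

With accurate labels, the median has error at most $\Delta=6\sqrt D\xi$ at every safe state.
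The resulting bias in the next label is of order $H\Delta^2$, which is smaller than $\xi$.
So the error does not grow from level to level.

\begin{lemma}\label{lem:solve}
For every task and committee, $\Pr[J_\mu(\pi^*_\mu)-J_\mu(\hat\pi)>\epsilon]\le\Pr[\mathcal A]+\delta/8$.
\end{lemma}

The RL run and the rehearsal use so many rollouts that their full records need not be close in distribution.
However, the lists depend only on the outcomes of at most $M$ searches.
Because the number of rollouts in a search is geometric, the probabilities of each outcome in the two runs differ by a factor of at most $e^{4H\Delta}$, however small $\kappa$ is.

\begin{lemma}\label{lem:rehearse}
For every task and committee, $\Pr[\mathcal A]\le e\cdot\Pr[\text{the rehearsal raises an alarm}]$.
\end{lemma}

An alarm refutes a quarter of the committee, but it does so on data that the committee selected.
The selection consists of only $M$ stopping positions.
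A committee somewhat larger than $M$ is therefore still representative of its distribution.

\begin{lemma}\label{lem:refute}
Fix a task $\mu$ and a distribution $p$ on $\Phi$.
Draw $\psi\sim p^m$, let $X$ be the set of states collected in the rehearsal, and let $\rho=p\{\phi:\err_\mu(\phi;X)>3\xi\}$.
The probability that the rehearsal raises an alarm and $\rho\le1/8$ is at most $\delta/4$.
\end{lemma}

A multiplicative weights argument bounds the number of source tasks with $\rho>1/8$.
Appendix~\ref{app:upper} gives the details.

\section{Limits of Transfer from Imitation}\label{sec:lower}

We now show that the access used above cannot be weakened in two natural ways, and that the number of tasks cannot be much reduced.
In each construction the transitions are deterministic, common to all tasks, and known.
The learner knows $\Phi$, has unlimited computation, and may output any policy.
A \emph{simulator call} reveals the reward of any one state-action pair.

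\begin{theorem}[Ordinary demonstrations]\label{thm:offline}
For each $n\ge5$ there are a class $\Phi$ and a family of task distributions with
\[
H=3n,\quad K=2,\quad d=n+1,\quad |\Phi|=2^n,\quad R,1/\tau\le\mathrm{poly}(n),
\]
each satisfying $\min_\phi L_{2^{-H}}(\phi)=0$, for which the following holds.
Let a learner receive fewer than $2^{n-5}$ source expert trajectories started at $s_0$, with exact logits and rewards.
Let it make fewer than $2^{n-5}$ simulator calls in total on the source tasks and the new task.
Then for some distribution in the family, its policy is more than $H^{-2}$ suboptimal with probability at least $1/2$.
\end{theorem}

\begin{theorem}[Actions without rewards]\label{thm:actions}
For each $n\ge5$ there are a class $\Phi$ and a family of task distributions with
\[
H=n,\quad K=3,\quad \ln|\Phi|\le2^{O(n)},\quad d,R,1/\tau\le\mathrm{poly}(n),
\]
each satisfying $\min_\phi L_{2^{-H}}(\phi)=0$, for which the following holds.
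Let a learner sample at most $2^{n^2}$ source expert actions at states of its choice, with no logits or source rewards.
Let it make fewer than $2^{n-5}$ simulator calls on the new task.
Then for some distribution in the family, its policy is more than $H^{-2}$ suboptimal with probability at least $1/2$.
\end{theorem}

\begin{theorem}[Number of tasks]\label{thm:tasks}
For $n\ge5$ and $T\ge k\ge1$ there are a class $\Phi$ and a family of task distributions with
\[
H=n,\quad K=2,\quad d=1,\quad |\Phi|=2^{nk},\quad R=1/\tau=4n,
\]
each satisfying $\min_\phi L_0(\phi)=0$, for which the following holds.
Let a learner receive complete descriptions of $T$ source tasks and make fewer than $2^{n-5}$ simulator calls on the new task.
Then for some distribution in the family, its policy is at least $1/2$ suboptimal with probability at least $\log_2|\Phi|/(8nT)$.
\end{theorem}

\paragraph{Discussion:}
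For large $n$, the approximation error $2^{-H}$ is far below the tolerance $\xi$.
Theorem~\ref{thm:main} therefore solves the instances of Theorem~\ref{thm:offline}, with any constant confidence, using $\mathrm{poly}(H)$ samples in total.
In those instances every member of $\Phi$ imitates every expert almost perfectly.
The members differ only in how they recover from a mistake.
A new task reveals its goal through such recoveries, and ordinary demonstrations almost never contain one.

In Theorem~\ref{thm:actions}, the source budget exceeds every polynomial in $\ln|\Phi|$ and the other parameters.
So Corollary~\ref{cor:actions} fails if both of its conditions are dropped.
Theorem~\ref{thm:tasks} matches the term $\ln|\Phi|/T$ up to the factor $n$, which is logarithmic in the budget for the new task.
The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:con}

A representation learned by imitation can reduce the cost of RL from exponential to polynomial, with no assumption on the dynamics.
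In the worst case this requires more than watching the experts, and restarting them after exploratory actions is enough.

Several questions remain.
Our algorithm uses resets, and we do not know what can be achieved without them under stochastic transitions.
We have not analyzed the policy gradient method used in the experiments of \citet{arora}.
Theorem~\ref{thm:offline} shows that a guarantee for that pipeline needs assumptions beyond a shared representation.
Finally, Theorem~\ref{thm:actions} leaves open whether sampled actions alone allow a cost on the new task that is polynomial in $\log|\Phi|$.

\appendix

\section{Proofs for Transfer to Reinforcement Learning}\label{app:upper}

We first derive the theorem from the three lemmas of Section~\ref{sec:upper} and the following deterministic bound.
A \emph{streak} is a maximal sequence of searches within one call of $\Explore$ with no recursive call between them.
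The lists and the driver are fixed during a streak.

\begin{lemma}\label{lem:count}
For any committee and any rollouts, every list has length at most $D$, and there are at most $B$ calls of $\Explore$, at most $2B$ streaks and at most $M$ searches.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\phi^*$ minimize $L_\xi$, and let $\rho_t=p_t\{\phi:\err_{\mu_t}(\phi;X_t)>3\xi\}$.
The observed logits have error at most $\xi$.
Therefore every $\phi$ counted in $\rho_t$ has $\hat\ell_t(\phi)=1$.
For the same reason $\hat\ell_t(\phi^*)\le\I\{\err_{\mu_t}(\phi^*;\cS^{\mu_t})>\xi\}$.

Let $Z_t=\sum_\phi\exp(-\sum_{i<t}\hat\ell_i(\phi))$.
Then $Z_{t+1}\le(1-(1-e^{-1})\rho_t)Z_t$, which is at most $e^{-1/13}Z_t$ when $\rho_t>1/8$.
We have $Z_1=|\Phi|$ and $Z_{T+1}\ge\exp(-\sum_t\hat\ell_t(\phi^*))$.
Taking logarithms and then expectations gives
\[
\sum_{t=1}^T\Pr[\rho_t>1/8]\le13\big(\ln|\Phi|+TL_\xi(\phi^*)\big).
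\]
Apply Lemma~\ref{lem:refute} conditionally on $(p_t,\mu_t)$ to obtain
\[
\frac1T\sum_{t=1}^T\Pr[\text{rehearsal $t$ raises an alarm}]\le13\Big(L_\xi(\phi^*)+\frac{\ln|\Phi|}T\Big)+\frac\delta4 .
\]
Since $\mu_t$ is independent of $\psi_t$, the pairs $(\psi_t,\mu_t)$ and $(\psi_t,\mu)$ have the same distribution.
So the left side is the probability that a rehearsal of $\hat\psi$ on the new task would raise an alarm.
Lemmas~\ref{lem:solve} and~\ref{lem:rehearse} give the stated bound, because $13e<36$ and $e/4+1/8<1$.

By Lemma~\ref{lem:count}, the searches on one task use at most $M/\kappa$ rollouts in expectation.
The labels on the new task use at most $HDKn_0$ more.
Substituting the parameters gives
\[
HDKn_0=\tO\Big(\frac{KdH^3}{\tau^2\xi^2}\Big)=\tO\Big(\frac{Kd^4H^7}{\tau^2}+\frac{Kd^2H^4}{\tau\epsilon}\Big),\qquad
\frac M\kappa=\tO\Big(\frac{KdH^2}{\tau\xi}+\frac{dH^2}{\epsilon}\Big).
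\]
The first bound dominates the second because $\tau\le1/\ln2$ and $\xi\le1$.
Each step of the RL run needs only $m$ ridge predictions, $m$ quadratic forms and $K$ medians, which gives the running time. \qed

\subsection{Proofs of lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
When $\Explore(s)$ is called at a level $h\ge1$, the state $s$ is new.
Only deeper lists change before $s$ is appended.
So if $c_1,\dots,c_j$ are the arguments of the first $j$ calls at level $h$, each $c_i$ is new for the list $(c_1,\dots,c_{i-1})$.

Put $u=j/d$ and $v=R^2/\xi^2$.
Appending a state that $\phi$ does not cover at least doubles $\det\Sigma_h^\phi$.
By the AM--GM inequality, appending all $j$ states multiplies the determinant by at most $(1+uv)^d$.
So each member fails to cover at most $d\log_2(1+uv)$ of the $c_i$ at the time of their calls.
Averaging over the members,
\[
\frac u4\le\log_2(1+uv)\le\log_2\Big(1+\frac u{12}\Big)+\log_2(1+12v)\le\frac u8+\log_2(1+12v).
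\]
Hence $j\le D$, and there are at most $HD+1=B$ calls.
A streak has at most $\iota$ searches.
It ends either by starting a call or by finishing the loop of a call, so there are at most $2B$ streaks.
\end{proof}

The remaining proofs use two auxiliary lemmas.

\begin{lemma}\label{lem:safe}
If all current labels are accurate and $s$ is safe, then $e^{-2\Delta}\le\hat\pi(s)_a/\pi^*_\mu(s)_a\le e^{2\Delta}$ for every action $a$, and $\KL(\hat\pi(s)\|\pi^*_\mu(s))\le\Delta^2/2$.
\end{lemma}

\begin{proof}
Let $s\in\cS_h$.
More than $m/2$ members both cover $s$ and satisfy $\err_\mu(\phi;C_h\cup\{s\})\le3\xi$.
Fix such a member and a matrix $W$ attaining this error.
Write $\Sigma=\Sigma_h^\phi$ and $w_c=\phi(c)^\top\Sigma^{-1}\phi(s)$.
Then $\sum_cw_c^2\le\phi(s)^\top\Sigma^{-1}\phi(s)\le1$, so $\sum_c|w_c|\le\sqrt D$.
Since $\sum_cw_c\phi(c)=\phi(s)-\xi^2\Sigma^{-1}\phi(s)$,
\[
\hat f^\phi(s)-f_\mu(s)=\sum_{c\in C_h}w_c\big(Y(c)-W\phi(c)\big)-\xi^2W\Sigma^{-1}\phi(s)+\big(W\phi(s)-f_\mu(s)\big).
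\]
The first term has maximum norm at most $5\sqrt D\xi$.
The second has maximum norm at most $\xi$, because $\|\Sigma^{-1}\phi(s)\|_2\le1/\xi$.
The third has maximum norm at most $3\xi$.
As $D\ge16$, the total is at most $\Delta$.
A strict majority of members satisfy this bound, so the coordinatewise median $\hat f(s)$ does too.

The bound on the ratios follows from the softmax formula.
The KL divergence equals the first-order Taylor remainder of $v\mapsto\ln\sum_ae^{v_a}$ between $\hat f(s)$ and $f_\mu(s)$.
It is therefore half the variance of the coordinates of $f_\mu(s)-\hat f(s)$ under some distribution on actions, and this is at most $\Delta^2/2$.
\end{proof}

\begin{lemma}\label{lem:value}
Suppose all current labels are accurate, and a rollout of $\hat\pi$ from $(s,a)$ visits an unsafe state after $s$ with probability at most $q$.
Then $0\le Q^*(s,a)-Q^{\hat\pi}(s,a)\le\tau H\Delta^2/2+2Hq$.
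\end{lemma}

\begin{proof}
At any state $s'\ne s_0$ we have $Q^*(s',a')=V^*(s')+\tau\ln\pi^*_\mu(s')_{a'}$. Hence
\[
V^*(s')-V^{\hat\pi}(s')=\tau\KL(\hat\pi(s')\|\pi^*_\mu(s'))+\E_{a'\sim\hat\pi(s')}\big[Q^*(s',a')-Q^{\hat\pi}(s',a')\big].
\]
Also, $Q^*-Q^{\hat\pi}$ is the expectation of $V^*-V^{\hat\pi}$ at the next state.
Unroll these identities from $(s,a)$ until the first unsafe state or the end of the episode.
Each safe state contributes at most $\tau\Delta^2/2$ by Lemma~\ref{lem:safe}.
At the first unsafe state, use $0\le V^*-V^{\hat\pi}\le2H$.
\end{proof}

We define the \emph{report} of a search from the first unsafe state that it reads.
The report is that state if it is new, ``alarm'' if it is misleading, and $\emptyset$ if there is no unsafe state.
Unless it is an alarm, the report equals the returned value.

Condition on the history before a search.
For $o\ne\emptyset$, let $q(o)$ be the probability that a single rollout would give the report $o$, and let $\bar q=\sum_{o\neq\emptyset}q(o)$.
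Since $\Pr[G\ge g+1]=(1-\kappa)^{g+1}$,
\begin{equation}\label{eq:report}
\Pr[o]=\sum_{g\ge0}(1-\kappa)^{g+1}(1-\bar q)^gq(o)=\frac{(1-\kappa)q(o)}{\kappa+(1-\kappa)\bar q},\qquad
\Pr[\emptyset]=\frac{\kappa}{\kappa+(1-\kappa)\bar q}.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:solve}]
We exclude two events.
The first is that some streak with $\bar q>2\kappa$ consists of $\iota$ reports $\emptyset$.
As $\kappa\le1/2$, each such report has conditional probability at most $1/2$ by \eqref{eq:report}.
So this event has probability at most $2B\,2^{-\iota}\le\delta/16$.

The second is that some $\hat Q(s,a)$ differs from the current $Q^{\hat\pi}(s,a)$ by more than $\tau\xi/2$.
There are at most $BK$ estimates, each an average of $n_0$ fresh returns in $[0,2H]$.
By Hoeffding's inequality, this event has probability at most $2BK\exp(-n_0\tau^2\xi^2/(8H^2))\le\delta/16$.

Assume that neither event occurs and that $\mathcal A$ does not occur.
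We show by induction that all labels are accurate.
Suppose this holds for the labels computed before $Y(s)$.
Then no alarm has been raised so far.
The final streak at $s$ therefore consists of $\iota$ reports $\emptyset$, and so it has $\bar q\le2\kappa$.
The first action in a search is uniform, so for each fixed first action the probability of an unsafe state is at most $2K\kappa$.

The lists and $\hat\pi$ have not changed since that streak.
By \eqref{eq:Delta} and $M\ge10D$, we have $H\Delta^2\le6\sqrt D\xi/(4M)\le\xi/2$.
Lemma~\ref{lem:value} now gives
\[
|Q^*(s,a)-Q^{\hat\pi}(s,a)|\le\tau H\Delta^2/2+4HK\kappa\le\tau\xi/2 .
\]
Thus $|\hat Q(s,a)-Q^*(s,a)|\le\tau\xi$ for all $a$.
Centering at most doubles the error, so $Y(s)$ is accurate.

The same reasoning gives $\bar q\le2\kappa$ for the final streak at $s_0$, where all first actions are equivalent.
By Lemma~\ref{lem:value} and \eqref{eq:Delta}, the output satisfies $J_\mu(\pi^*_\mu)-J_\mu(\hat\pi)\le\tau H\Delta^2/2+4H\kappa\le\epsilon$.
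\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rehearse}]
A sequence of reports with no alarm determines the lists and the starting state of the next search.
It does so in the same way for the rehearsal and the RL run.
It also determines which states are new, misleading and safe, since these notions do not involve labels.

Consider the next search in both runs after such a sequence, and suppose all labels in the RL run are accurate.
On a path to the first unsafe state, the first action is uniform in both runs and every other action is taken at a safe state.
By Lemma~\ref{lem:safe}, the probabilities of the path in the two runs are within a factor $e^{2H\Delta}$ of each other.
The same then holds for every $q(o)$, for $\bar q$, and for the denominator in \eqref{eq:report}.
So each report is at most $e^{4H\Delta}$ times as likely in the RL run as in the rehearsal.

Fix a sequence $\sigma=(\sigma_1,\dots,\sigma_j)$ of reports whose only alarm is $\sigma_j$.
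By Lemma~\ref{lem:count} we may assume $j\le M$.
Let $E_i$ be the event that the RL run begins with the reports $\sigma_1,\dots,\sigma_i$ and that all labels computed before its $i$th search are accurate.
Let $E_0$ be the sure event, and write $P^*$ for probabilities in the rehearsal.
The previous paragraph gives
\[
\Pr[E_i]\le e^{4H\Delta}\,P^*(\sigma_i\mid\sigma_1,\dots,\sigma_{i-1})\,\Pr[E_{i-1}].
\]
Therefore $\Pr[E_j]\le e^{4H\Delta M}P^*(\sigma)\le e\,P^*(\sigma)$ by \eqref{eq:Delta}.
Summing over all such $\sigma$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:refute}]
Sample all the randomness $\omega$ of the rehearsal in advance.
It consists of independent geometric variables $G_1,\dots,G_M$ and, for each $i$ and each state $s$, a sequence of $G_i$ rollouts from $s$.
These rollouts are used if the $i$th search starts at $s$.
The driver is the expert, so $\omega$ is independent of $\psi$.

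Fix $\omega$.
Let $j_i\in\{0,1,\dots,HG_i\}$ be the position of the state returned by the $i$th search, with $j_i=0$ if that search returns $\emptyset$ or does not take place.
The committee affects the rehearsal only through $(j_1,\dots,j_M)$.
As $\psi$ ranges over $\Phi^m$, the set $X$ therefore ranges over a family $\mathcal X(\omega)$ of at most $\prod_i(1+HG_i)$ sets.

Say that a set $X'$ \emph{refutes} $\phi$ if $\err_\mu(\phi;X')>3\xi$.
Fix $X'\in\mathcal X(\omega)$ that refutes a set of $p$-measure at most $1/8$.
By Hoeffding's inequality, it refutes at least $m/4$ members of $\psi$ with probability at most $e^{-m/32}$.

If an alarm is raised at $s\in\cS_h$, then $C_h\cup\{s\}\subseteq X$, so $X$ refutes at least $m/4$ members.
A union bound over $\mathcal X(\omega)$ shows that the probability in the lemma is at most
\[
e^{-m/32}\,\mathbb{E}\prod_{i=1}^M(1+HG_i)\le e^{-m/32}(1+H/\kappa)^M\le\delta/4 .\qedhere
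\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:actions}}

Rehearsals do not use logits, so we only need to estimate $f_{\mu_t}$ on $X_t$.
Let $\delta'=\delta\kappa/(THM)$.

In case (a), estimate $Q^*(s,a)$ from $n'$ expert rollouts.
Replace the entropy at each visited state by the entropy of the empirical distribution $\hat p$ of $n'$ fresh expert actions there.
If $p$ is the true action distribution, then
\[
0\le\Ent(p)-\mathbb{E}\Ent(\hat p)=\mathbb{E}\KL(\hat p\|p)\le\mathbb{E}\sum_a\frac{(\hat p_a-p_a)^2}{p_a}\le\frac K{n'}.
\]
The estimated returns lie in $[0,2H]$ and have bias at most $\tau HK/n'$.
By Hoeffding's inequality, $n'=O(HK/\xi+H^2\log(K/\delta')/(\tau\xi)^2)$ gives accuracy $\tau\xi/2$ for all actions, except with probability $\delta'$.
Centering and dividing by $\tau$ gives logits with error at most $\xi$.

In case (b), sample $O(\log(K/\delta')/(p_{\min}\xi^2))$ actions at $s$.
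By the multiplicative Chernoff bound, the centered logarithms of their frequencies have error at most $\xi$, except with probability $\delta'$.

The expected number of states to be labeled is at most $THM/\kappa$, so some estimate fails with probability at most $\delta$.
If none fails, the algorithm agrees with a version in which failed estimates are replaced by exact logits.
Theorem~\ref{thm:main} applies to that version. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

In each proof we draw the task distribution at random from a finite family and bound the average failure probability.
The bound then holds for some member of the family.

\subsection{Proof of Theorem~\ref{thm:offline}}

\paragraph{Construction:}
States are binary strings of length less than $3n$.
The initial state is the empty string, and each action appends a bit.
An episode produces a leaf $(z,c,w)$ made of three blocks of $n$ bits.
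A task has a goal $x\in\{0,1\}^n$ and a key $y\in\{0,1\}^n$.
Under $\eta_y$ the key is $y$ and the goal is uniform.
The block $z$ is a guess of the goal, $c$ marks where the guess first went wrong, and $w$ is a guess of the key.

Put $\lambda=4n$, $b=2\lambda n$ and $\Lambda=2bn^2+b$. With $\alpha_i=\I\{z_i\ne x_i\}$, define
\[
g_i(z)=b-\lambda\sum_{j=1}^n\alpha_j-2b\Big(1-\alpha_i+\sum_{j<i}\alpha_j\Big),\qquad g(z,c)=\sum_{i=1}^nc_i\,g_i(z).
\]
If $i$ is the first index where $z$ and $x$ differ, then $g_i(z)=b-\lambda\sum_j\alpha_j\in[b/2,b-\lambda]$.
In every other case $g_i(z)\in[-2bn,-b]$. Let
\[
F(z,c,w)=b\,\I\{z=x\}+\begin{cases}-n\ln2&\text{if }c=0,\\ g(z,c)&\text{if }c\ne0,\ w=y,\\ -\Lambda&\text{if }c\ne0,\ w\ne y.\end{cases}
\]
Then $F\in[-\Lambda,b]$.
Set $\tau=1/(\Lambda+b)$, and pay $\tau(F+\Lambda)\in[0,1]$ at the last step and nothing earlier.

The expert picks a leaf with probability proportional to $e^F$.
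Let $U(s)$ be the logarithm of the sum of $e^F$ over the leaves that extend $s$.
The logits at $s$ are $\mp(U(s1)-U(s0))/2$.

\paragraph{Realizability:}
We approximate $U$ by a function $\widetilde U$, one block at a time.
In the last block, let
\[
\widetilde U(z,c,w_{\le j})=b\,\I\{z=x\}+\begin{cases}-j\ln2&\text{if }c=0,\\ g(z,c)&\text{if }c\ne0,\ w_{\le j}=y_{\le j},\\ -\Lambda+(n-j)\ln2&\text{otherwise.}\end{cases}
\]
Since $\Lambda+g(z,c)\ge b$, we have $0\le U-\widetilde U\le2^ne^{-b}$ here.
At $j=0$ the formula reads $b\,\I\{z=x\}+g(z,c)$ for every $c$.

In the middle block, summing over a free bit $c_i$ contributes $\ln(1+e^{g_i(z)})$. We set
\[
\widetilde U(z,c_{\le j})=b\,\I\{z=x\}+\sum_{i\le j}c_i\,g_i(z)+\sum_{i>j}\max\{g_i(z),0\}.
\]
As $|g_i(z)|\ge b/2$, this adds an error between $0$ and $ne^{-b/2}$.
At $j=0$ the formula reads $b-\lambda\sum_i\alpha_i$ for every $z$, including $z=x$.

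In the first block we set $\widetilde U(z_{\le j})=b-\lambda\sum_{i\le j}\alpha_i$, which adds an error between $0$ and $ne^{-\lambda}$.
Altogether $0\le U-\widetilde U\le3\cdot2^ne^{-4n}\le2^{-H}$.

When the next bit is the $i$th of its block, the difference $\widetilde U(s1)-\widetilde U(s0)$ equals
\begin{itemize}
\item $\lambda(2x_i-1)$ in the first block,
\item $g_i(z)$ in the middle block,
\item $0$ or $\pm(g(z,c)+\Lambda-(n-i)\ln2)$ in the last block, with the case and the sign determined by $s$ and $y$.
\end{itemize}
For fixed $z$, each $\alpha_i$ is affine in $x$.
So the difference has the form $\langle v_y(s),(1,x)\rangle$ with $\|v_y(s)\|_2\le\mathrm{poly}(n)$.
Take $\phi_y=\sqrt{n+1}\,v_y$ and $\Phi=\{\phi_y:y\in\{0,1\}^n\}$.
The matrix with rows $\mp(1,x)/(2\sqrt{n+1})$ shows that $L_{2^{-H}}(\phi_y)=0$ under $\eta_y$.

\paragraph{Hardness:}
Draw $y$ uniformly, and tell the learner the goals of all source tasks.
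In any task, the leaves $(x,0,w)$ have total weight $e^b$, and every other leaf has $F\le b-\lambda$.
So a demonstration has the form $(x,0,w)$ except with probability at most $8^ne^{-4n}\le2^{-n}$.
Given this form, $w$ is uniform.
The rewards and logits along it do not depend on $y$, because $U$ does not depend on $y$ in the first two blocks or when $c=0$.

Now let $x$ denote the goal of the new task.
Add one last simulator call, at a leaf drawn from the output policy.
Consider a null experiment in which every demonstration has the above form, every call is answered as if $w\ne y$, and every call on the new task is also answered as if $z\ne x$.
In the null experiment the calls are independent of $(x,y)$.
Each violates one of these two suppositions with probability at most $2\cdot2^{-n}$.

The real and null experiments can be coupled to agree until a violation or an exceptional demonstration occurs.
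This has probability at most $3\cdot2^{n-5}\cdot2^{-n}<1/8$.
If it does not occur, the last leaf has $F\le0$.
By Markov's inequality, with probability at least $1/2$ the output policy reaches $\{F>0\}$ with probability at most $1/4$.
In that case
\[
J_\mu(\hat\pi)\le\tau(\Lambda+b/4+3n\ln2)\le\tau(\Lambda+b/2).
\]
On the other hand $U\ge b$ at the empty string, so $J_\mu(\pi^*_\mu)\ge\tau(\Lambda+b)$.
The gap is at least $\tau b/2=1/(4n^2+4)>H^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:actions}}

We use rewards in $[-1,n]$ and temperature $\tau_0=1/(4n^2)$.
Replacing each reward $r$ by $(r+1)/(n+1)$ and $\tau_0$ by $\tau_0/(n+1)$ puts the rewards in $[0,1]$.
This leaves the experts unchanged and divides all gaps by $n+1$.

\paragraph{Construction:}
The states are the binary strings of length less than $n$, starting from the empty string, together with one dead state per level.
At a string, actions $0$ and $1$ append a bit, and the action \emph{stop} pays zero and leads to the dead state.
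At a dead state, every action pays $-\tau_0\ln3$ and leads to the next dead state.
Dead states thus have optimal value zero and logits zero.

Let $k=2n(n+1)$ and $q=32nk$.
A \emph{code} $u$ assigns a word $u(v)\in[q]^k$ to each binary string $v$ with $1\le|v|\le n$.
Let $A(v,v')$ count the coordinates in which $u(v)$ and $u(v')$ agree.
The code is \emph{good} if $A(v,v')\le n$ for all distinct $v,v'$ of equal length.
There are at most $4^n$ such pairs, so a uniform code fails to be good with probability at most $4^n(k/q)^n\le1/32$.

For a good code $u$, a task from $\eta_u$ has a uniform goal $x\in\{0,1\}^n$.
Call $v$ \emph{on-path} if it is a prefix of $x$.
For $|v|=h$, let $a(v)=0$ if $v$ is on-path and $a(v)=A(v,x_{\le h})$ otherwise.
The action that produces $v$ pays
\[
-1+(h+1)\,a(v)/k+(n+1)\,\I\{v=x\}.
\]
This is at most $-1/2$ if $v$ is off-path.
The trajectory that produces $x$ has total reward $1$, and every other trajectory has total reward at most $0$.

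\paragraph{Realizability:}
Backward induction gives the unregularized optimal action values at a string $z$ of length $h-1$:
\[
\widetilde Q(z,\text{stop})=0,\qquad \widetilde Q(z,i)=-1+(h+1)\,A(zi,x_{\le h})/k\quad\text{for }i\in\{0,1\}.
\]
Indeed, off-path strings have value $0$, and the formula equals $h$ when $zi$ is on-path.
The best action is to follow $x$ when on-path and to stop otherwise.
It beats the other two actions by at least $1/2$.

Regularization therefore adds at most $2\tau_0e^{-1/(2\tau_0)}$ per level.
So $0\le(Q^*-\widetilde Q)/\tau_0\le\beta$, where $\beta=2ne^{-2n^2}\le2^{-H}$.
At any string, the expert plays the best action except with probability at most $2e^{\beta-2n^2}\le\beta$.

At each level, $\widetilde Q(z,\cdot)$ is linear in the vector formed by the constant $1$ and the one-hot encodings of the symbols of $u(z0)$ and $u(z1)$.
Let $\phi_u$ be this vector at strings and zero at dead states, multiplied by a fixed polynomial in $n$ large enough that the heads have norm at most one.
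Then $d=2kq+1$, and $L_{2^{-H}}(\phi_u)=0$ under $\eta_u$.
The class $\Phi=\{\phi_u:u\text{ good}\}$ has $\ln|\Phi|\le2^{n+1}k\ln q$.

\paragraph{Hardness:}
Draw $u$ uniformly among the good codes.
We bound the probability that a trajectory of the output policy produces the new goal $x$.
We make three changes to the experiment, each costing at most $1/32$ in total variation.
\begin{enumerate}
\item Let the source experts always play the best action at strings. This costs at most $2^{n^2}\beta\le1/32$, and their answers no longer depend on $u$.
\item Draw $u$ uniformly among all codes. Given $x$ and the on-path words, the off-path values $a(v)$ are now independent $\mathrm{Binomial}(k,1/q)$ variables.
\item Replace the $n$ on-path values $a(v)=0$ by independent variables with that same distribution. This costs at most $nk/q=1/32$.
\end{enumerate}
The only remaining dependence on $x$ is the bonus at $x$ itself.
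Without that bonus, the learner's calls and output would be independent of $x$.
So the probability that a call or the final trajectory finds $x$ is at most $2^{n-5}2^{-n}=1/32$.

In the real experiment this probability is at most $1/8$.
By Markov's inequality, with probability at least $1/2$ the output policy produces $x$ with probability at most $1/4$.
Its value is then at most $1/4+\tau_0n\ln3\le1/2$, while the optimal value is at least $1$.
After rescaling, the gap is at least $1/(2n+2)>H^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:tasks}}

Take $k+1$ disjoint binary trees of depth $n$, indexed by $j=0,\dots,k$.
Fix $y=(y_1,\dots,y_k)\in(\{0,1\}^n)^k$.
Task $j$ starts at the root of tree $j$.
For $j\ge1$ it pays $1$ at leaf $y_j$ of that tree and nothing elsewhere.
Task $0$ pays nothing.
Under $\eta_y$, each task $j\ge1$ has probability $1/(2T)$ and task $0$ has the rest.

For $s$ in tree $j$, let $\phi_y(s)$ be the logit of action $1$ minus that of action $0$ in task $j$.
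Then $|\phi_y(s)|\le1/\tau$.
The head $(-1/2,1/2)^\top$ represents every expert exactly on its reachable states.
Let $\Phi$ consist of the $2^{nk}$ maps $\phi_y$.

Draw $y$ uniformly.
With probability at least $\frac k{2T}(1-\frac1{2T})^T\ge\frac k{4T}$, the new task is some $j\ge1$ that is absent from the source tasks.
Condition on this event.
Then $y_j$ is uniform and independent of the source data.
The simulator calls and a trajectory of the output policy together find $y_j$ with probability at most $1/32$.

By Markov's inequality, with conditional probability at least $1/2$ the output policy has expected reward at most $1/4$.
Its value is then at most $1/4+\tau n\ln2\le1/2$, while the optimal value is at least $1$.
The failure probability is therefore at least $k/(8T)=\log_2|\Phi|/(8nT)$. \qed

\end{document}
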